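\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{problem}{\sc Problem}[section]
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}[section]

\newcommand{\mb}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\wl}{\underline{w}}
\newcommand{\wu}{\overline{w}}
\newcommand{\bydef}{\mathrel{\stackrel{\text{\tiny def}}{=}}}

\begin{document}

\title{A Short Proof of the Optimality of Affine Policies\\ in Multi-stage Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bertsimas, Iancu and Parrilo proved that, in one-dimensional robust control with bounded controls, convex state costs and linear control costs, both the controls and the state costs can be replaced by affine functions of the disturbances without raising the worst-case cost. We give a short proof of their theorem in full. We apply one linear interpolation operator to the entire optimal trajectory, and we select this operator by one use of von Neumann's minimax theorem. All periods, and both controls and costs, are treated together. The only structural property of the optimal policy that enters is its monotonicity.
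\end{abstract}

\section{Introduction.}
\label{sec:intro}

In multi-stage robust optimization, each decision is a function of the uncertain quantities revealed before it. A standard way to make such models tractable is to require these functions to be affine \citep{BGGN04}. The restriction usually increases the optimal cost. This paper concerns a basic model in which it does not.

\begin{problem}
\label{prob:main}
A scalar state starts at a given $x_1\in\R$ and moves according to
\[
x_{k+1}=\alpha_k x_k+\beta_k u_k+\gamma_k w_k,\qquad k=1,\dots,T,
\]
with given nonzero $\alpha_k,\beta_k,\gamma_k$. In period $k$ the controller picks $u_k\in[L_k,U_k]$, and then an adversary picks $w_k\in\W_k\bydef[\wl_k,\wu_k]$. Given $c_k\in\R$ and convex functions $h_k:\R\to\R$, find a policy attaining
\[
J_{mM}\bydef\min_{u_1}\max_{w_1}\cdots\min_{u_T}\max_{w_T}\ \sum_{k=1}^T\bigl(c_ku_k+h_k(x_{k+1})\bigr).
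\]
\end{problem}

\citet{BIP10} showed that Problem~\ref{prob:main} has an optimal policy that is affine in the past disturbances, and that the state costs of this policy can be replaced by affine upper bounds without changing $J_{mM}$. (They also assume that $c_k\ge0$ and that $h_k$ is coercive, which we will not need.) Their proof is a forward induction. In each period it projects the uncertainty box onto a planar zonogon and performs two geometric constructions, one for the control and one for the cost.

The closest work to ours, and the simplest earlier proof that we know, is that of \citet{ISS13}, who also allow convex control costs. They interpolate a Bellman-optimal decision on simplices spanned by chains of vertices of the cube, and take a convex combination of the interpolants. We borrow this idea from them. Their weights are extracted from the concave envelope of a convex and supermodular value function, at a maximizer of that function, and their construction is applied one period at a time. Affine rules are also known to be exact in two-stage problems with simplex uncertainty \citep{BG12} or with special recourse structure \citep{GTW26,Lec26}, and in a class of distributionally robust control problems with affine rewards \citep{MP26}. Those models differ from Problem~\ref{prob:main}.

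Our contribution is the observation that \emph{the same weights can be used for every control and every cost in every period}. We run the optimal feedback law to the end of the horizon, and only then interpolate. Since interpolation is linear, the interpolated states are exactly the states generated by the interpolated controls. Monotonicity makes every choice of weights feasible, and the minimax theorem supplies a choice that is optimal. This removes the period-by-period construction, the separate treatment of controls and costs, and the analysis of zonogons or concave envelopes. What remains is two lemmas of a few lines each. Apart from elementary facts about convex functions, the minimax theorem for matrix games is the only result we quote.

Section~\ref{sec:dp} records what we need from Dynamic Programming. Section~\ref{sec:thm} states the theorem and Section~\ref{sec:proof} proves it. Section~\ref{sec:inv} interprets the policy in an inventory model, and Section~\ref{sec:concl} concludes.

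\section{The Dynamic Programming Trajectory.}
\label{sec:dp}

We may assume that $\alpha_k=\beta_k=\gamma_k=1$. To see this, put $A_k=\alpha_1\cdots\alpha_{k-1}$ and use $x_k/A_k$, $\beta_ku_k/A_{k+1}$ and $\gamma_kw_k/A_{k+1}$ as variables; intervals, convex functions and affine functions all keep their form. Then $J_{mM}=J_1^*(x_1)$, where $J_{T+1}^*\equiv0$ and
\begin{equation}
\label{eq:bellman}
J_k^*(x)=\min_{L_k\le u\le U_k}\bigl[c_ku+g_k(x+u)\bigr],\qquad
g_k(y)=\max_{w_k\in\W_k}\bigl[h_k(y+w_k)+J_{k+1}^*(y+w_k)\bigr].
\end{equation}
The minimum is attained by the classical base-stock law: for some $y_k^*\in[-\infty,\infty]$,
\begin{equation}
\label{eq:basestock}
u_k^*(x)=\max\bigl\{L_k,\min\{U_k,\,y_k^*-x\}\bigr\}.
\end{equation}
The short verification is in Section~\ref{app:dp} of the Appendix. From \eqref{eq:basestock} we read off that
\begin{equation}
\label{eq:mono}
u_k^*(x)\ \text{is non-increasing in $x$},\qquad x+u_k^*(x)\ \text{is non-decreasing in $x$}.
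\end{equation}

We regard the states, the controls and the total cost produced by this law as functions of the disturbance sequence $\mb w\in\W\bydef\W_1\times\dots\times\W_T$:
\begin{equation}
\label{eq:traj}
\hat x_1=x_1,\qquad \hat u_k=u_k^*\circ\hat x_k,\qquad \hat x_{k+1}=\hat x_k+\hat u_k+w_k,\qquad
F=\sum_{k=1}^T\bigl(c_k\hat u_k+h_k\circ\hat x_{k+1}\bigr).
\end{equation}
They have three properties.
\begin{itemize}
\item[\textbf{P1}] $\hat x_k$ and $\hat u_k$ depend only on $\mb w^k\bydef(w_1,\dots,w_{k-1})$, and $L_k\le\hat u_k\le U_k$.
\item[\textbf{P2}] $\hat x_k$ is non-decreasing, and $\hat u_k$ is non-increasing, in every coordinate of $\mb w$.
\item[\textbf{P3}] $F\le J_{mM}$ on $\W$.
\end{itemize}
The first is clear, and the second follows by composing the monotone maps in \eqref{eq:mono}. For the third, \eqref{eq:bellman} gives $c_k\hat u_k+h_k(\hat x_{k+1})\le J_k^*(\hat x_k)-J_{k+1}^*(\hat x_{k+1})$, and the sum over $k$ telescopes.

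\section{Optimality of Affine Policies and Affine Costs.}
\label{sec:thm}

The following is Theorem~3.1 of \citet{BIP10}.

\begin{theorem}
\label{thm:main}
There are affine functions $q_k(\mb w^k)$ and $z_k(\mb w^{k+1})$, $k=1,\dots,T$, such that, with $X_{k+1}\bydef x_1+\sum_{t=1}^k(q_t+w_t)$, the following hold for every $k=1,\dots,T$:
\begin{align}
&L_k\le q_k\le U_k\quad\text{on }\W,\label{eq:feas}\\
&z_k\ge h_k(X_{k+1})\quad\text{on }\W,\label{eq:dom}\\
&J_{mM}=\max_{w_1,\dots,w_k}\Bigl[\,\sum_{t=1}^k(c_tq_t+z_t)+J_{k+1}^*(X_{k+1})\Bigr].\label{eq:value}
\end{align}
\end{theorem}

Here $X_k$ is the state under the policy $\{q_k\}$. The policy is feasible by \eqref{eq:feas}, and it is optimal by \eqref{eq:dom} and the case $k=T$ of \eqref{eq:value}. The bounds $z_k$ matter for computation: when the $h_k$ are piecewise affine, they allow an optimal policy to be found from a linear program of polynomial size \citep[Section~3]{BIP10}.

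\section{Proof of the Theorem.}
\label{sec:proof}

Section~\ref{sec:interp} defines a family of linear operators that turn functions on $\W$ into affine functions. Section~\ref{sec:lemmas} shows that all of them respect the constraints, and that one of them respects the worst-case cost. Section~\ref{sec:finish} applies that operator to \eqref{eq:traj}, which completes the proof. An example and some extensions follow.

\subsection{Interpolation Along Chains.}
\label{sec:interp}

For $\mb w\in\W$ put $\xi_t=(w_t-\wl_t)/(\wu_t-\wl_t)\in[0,1]$, with $\xi_t=0$ if $\wl_t=\wu_t$. A permutation $\sigma$ of $\{1,\dots,T\}$ determines a chain of vertices $\mb v_0\le\dots\le\mb v_T$ of $\W$, as follows. Start from the lowest vertex $\mb v_0=\underline{\mb w}$, and in step $j$ raise coordinate $\sigma(j)$ to its upper bound. The chain ends at the highest vertex $\mb v_T=\overline{\mb w}$. For any $f:\W\to\R$, define
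\begin{equation}
\label{eq:interp}
(I_\sigma f)(\mb w)\bydef f(\mb v_0)+\sum_{j=1}^T\xi_{\sigma(j)}\bigl[f(\mb v_j)-f(\mb v_{j-1})\bigr].
\end{equation}
For a probability vector $\lambda$ on the permutations, let $I_\lambda\bydef\sum_\sigma\lambda_\sigma I_\sigma$. The function $I_\lambda f$ is affine, and two properties are immediate.
\begin{itemize}
\item[\textbf{I1}] $I_\lambda$ is linear. It fixes affine functions, because $\mb w=\mb v_0+\sum_j\xi_{\sigma(j)}(\mb v_j-\mb v_{j-1})$.
\item[\textbf{I2}] If $f$ does not depend on $w_t$, then neither does $I_\lambda f$, because the term of \eqref{eq:interp} with $\sigma(j)=t$ vanishes.
\end{itemize}
In cooperative game theory, such averages of increments along chains are the random-order values of \citet{Web88}.

\subsection{All Weights Are Feasible, and Some Are Optimal.}
\label{sec:lemmas}

Call $f$ \emph{monotone} if it is non-decreasing in all coordinates or non-increasing in all coordinates. The inequality in our first lemma is an instance of the greedy bound for supermodular functions \citep{Edm70,Sha71}; we prove it directly.

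\begin{lemma}
\label{lem:mono}
Let $f:\W\to\R$ be monotone, let $K$ be the closed interval with endpoints $f(\underline{\mb w})$ and $f(\overline{\mb w})$, and let $h:K\to\R$ be convex. Then, for every $\lambda$ and everywhere on $\W$,
\[
I_\lambda f\in K\qquad\text{and}\qquad h(I_\lambda f)\le I_\lambda(h\circ f).
\]
\end{lemma}

\begin{proof}
Since $K$ and $h$ are convex, it is enough to treat a single $I_\sigma$. Replacing $f$ and $h$ by $-f$ and $s\mapsto h(-s)$ if necessary, we may take $f$ non-decreasing. Fix $\mb w$, write $\tau_j=\xi_{\sigma(j)}$ and $s_j=f(\mb v_j)$, and consider the partial sums of \eqref{eq:interp}:
\[
r_0=s_0,\qquad r_j=r_{j-1}+\tau_j(s_j-s_{j-1}).
\]
As $s_j\ge s_{j-1}$ and $0\le\tau_j\le1$, we have $s_0\le r_j\le s_j$. In particular, $(I_\sigma f)(\mb w)=r_T\in K$. Moreover,
\[
h(r_j)-h(r_{j-1})\ \le\ h\bigl(s_{j-1}+\tau_j(s_j-s_{j-1})\bigr)-h(s_{j-1})\ \le\ \tau_j\bigl[h(s_j)-h(s_{j-1})\bigr].
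\]
The first inequality holds because the increment of a convex function over an interval does not decrease when the interval is shifted to the right. The second is the definition of convexity. Summing over $j$ gives $h(r_T)\le I_\sigma(h\circ f)(\mb w)$.
\end{proof}

For the second lemma we use the minimax theorem \citep{vN28} in the following form: if $P$ and $Q$ are nonempty polytopes and $B:P\times Q\to\R$ is affine in each argument, then $\min_P\max_QB=\max_Q\min_PB$. The sorting step below is the one that defines the extension of \citet{Lov83}. \citet{Der92} combines sorting with duality in a similar way to prove Weber's theorem on the core.

\begin{lemma}
\label{lem:minimax}
Let $f:\W\to\R$ be any function, and let $M$ be a constant with $f\le M$ on $\W$. Then there is a $\lambda$ with $I_\lambda f\le M$ on $\W$.
\end{lemma}

\begin{proof}
Given $\mb w$, choose $\sigma$ so that the numbers $\tau_j=\xi_{\sigma(j)}$ satisfy $\tau_1\ge\dots\ge\tau_T$, and set $\tau_0=1$, $\tau_{T+1}=0$. Regrouping \eqref{eq:interp} gives
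\[
(I_\sigma f)(\mb w)=\sum_{j=0}^T(\tau_j-\tau_{j+1})\,f(\mb v_j)\le M,
\]
since the coefficients are nonnegative and sum to one. Now $(I_\lambda f)(\mb w)$ is affine in $\lambda$ and affine in $\mb w$, so
\[
\min_\lambda\max_{\mb w\in\W}\,(I_\lambda f)(\mb w)=\max_{\mb w\in\W}\min_\lambda\,(I_\lambda f)(\mb w)\le M.\qedhere
\]
\end{proof}

\subsection{Interpolating the Optimal Trajectory.}
\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \textbf{P3} and Lemma~\ref{lem:minimax}, there is an operator $I=I_\lambda$ with $IF\le J_{mM}$ on $\W$. Define
\begin{equation}
\label{eq:policy}
q_k\bydef I\hat u_k,\qquad z_k\bydef I(h_k\circ\hat x_{k+1}),\qquad k=1,\dots,T.
\end{equation}
These functions are affine. By \textbf{P1} and \textbf{I2}, $q_k$ depends only on $\mb w^k$ and $z_k$ only on $\mb w^{k+1}$. Applying $I$ to the dynamics and to the total cost in \eqref{eq:traj}, and using \textbf{I1}, we obtain
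\begin{equation}
\label{eq:linear}
I\hat x_{k+1}=X_{k+1},\qquad \sum_{k=1}^T(c_kq_k+z_k)=IF\le J_{mM}.
\end{equation}
By \textbf{P2}, Lemma~\ref{lem:mono} applies to both $\hat u_k$ and $\hat x_{k+1}$. Its first conclusion, with $f=\hat u_k$, gives \eqref{eq:feas}. Its second, with $f=\hat x_{k+1}$ and $h=h_k$, gives \eqref{eq:dom}.

Finally, let $\Phi_k$ be the right-hand side of \eqref{eq:value}, and let $\Phi_0=J_1^*(x_1)$. For each history $\mb w^k$, the control $q_k$ is admissible in \eqref{eq:bellman}, so \eqref{eq:dom} yields
\[
J_k^*(X_k)\le\max_{w_k\in\W_k}\bigl[c_kq_k+z_k+J_{k+1}^*(X_{k+1})\bigr].
\]
Adding $\sum_{t<k}(c_tq_t+z_t)$ and maximizing over $\mb w^k$ shows that $\Phi_{k-1}\le\Phi_k$. Together with \eqref{eq:linear}, this gives
\[
J_{mM}=\Phi_0\le\Phi_1\le\dots\le\Phi_T\le J_{mM},
\]
which proves \eqref{eq:value} for every $k$.
\end{proof}

\subsection{An Example.}
\label{sec:example}

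The following instance shows that a single chain may not suffice. Take $T=3$, $x_1=0$, all $c_k=0$, and
\begin{gather*}
\W_1=\W_2=[0,1],\quad \W_3=[-1,1],\qquad u_1=u_2=0,\quad u_3\in[-1,0],\\
h_1=0,\qquad h_2(x)=|x-2|,\qquad h_3(x)=2|x|.
\end{gather*}
With $s=w_1+w_2$, we have $\hat u_3=-\min\{s,1\}$ and $F=2-s+2\,|\max\{s-1,0\}+w_3|$, and $J_{mM}=4$. Each $I_\sigma\hat u_3$ equals $-w_1$ or $-w_2$. Neither policy is optimal: they cost $5$ at $\mb w=(0,1,1)$ and $\mb w=(1,0,1)$, respectively. Equal weights on $\sigma=(3,1,2)$ and $\sigma=(3,2,1)$ give
\[
q_3=-s/2,\qquad z_1=0,\qquad z_2=2-s,\qquad z_3=2+s,
\]
whose total affine cost is identically $4$.

On the face $w_3=-1$, the function $F$ takes the values $4,3,0$ at $s=0,1,2$. Thus the total cost along the optimal trajectory is neither convex nor supermodular. We can treat the whole horizon at once because Lemma~\ref{lem:minimax} requires neither property.

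\subsection{Extensions.}
\label{sec:ext}

The proof uses \eqref{eq:basestock} only through \eqref{eq:mono}. It therefore covers the following variants, for each of which \eqref{eq:mono} is checked in Section~\ref{app:ext} of the Appendix.
\begin{enumerate}
\item \emph{Unbounded controls.} One may allow $L_k=-\infty$ or $U_k=\infty$, provided the minima in \eqref{eq:bellman} are attained. The proof is unchanged.
\item \emph{State constraints}, as discussed by \citet{BIP10}. Let $h_k:\R\to\R\cup\{\infty\}$ be convex and lower semicontinuous, and suppose that $J_{mM}<\infty$. By \textbf{P3}, $h_k$ is finite at $\hat x_{k+1}(\underline{\mb w})$ and $\hat x_{k+1}(\overline{\mb w})$, hence between them. This is all that Lemma~\ref{lem:mono} needs.
\item \emph{Convex control costs}, as in \citet{ISS13}. Replace $c_ku$ by a convex function $\kappa_k:\R\to\R$. Lemma~\ref{lem:mono} gives $\kappa_k(q_k)\le I(\kappa_k\circ\hat u_k)$, and the proof goes through with this affine bound in place of $c_kq_k$.
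\end{enumerate}

\section{Interpretation in Inventory Management.}
\label{sec:inv}

Let $x_k$ be a retailer's inventory, $u_k$ its order, and $d_k=-w_k$ the demand, which ranges over an interval of positive length. \citet[Proposition~5.1]{BIP10} found that the coefficients of their policy divide each demand among later orders. The policy \eqref{eq:policy} has the same property.

\begin{proposition}
Write the orders \eqref{eq:policy} as $q_k=\rho_{k,0}+\sum_{t=1}^{k-1}\rho_{k,t}\,d_t$. Then, for every $t\ge1$, we have $\rho_{k,t}\ge0$ for all $k>t$, and $\sum_{k>t}\rho_{k,t}\le1$.
\end{proposition}

\begin{proof}
By \eqref{eq:interp} and \textbf{P2}, the coefficient of $w_t$ is nonpositive in $q_k=I\hat u_k$ and nonnegative in $X_{T+1}=I\hat x_{T+1}$. These coefficients are $-\rho_{k,t}$ and $1-\sum_{k>t}\rho_{k,t}$.
\end{proof}

Formula \eqref{eq:interp} also identifies the fractions. The number $\rho_{k,t}$ is the increase in the base-stock order of period $k$, per unit of demand, when $d_t$ moves from its lowest to its highest value, averaged over certain extreme scenarios for the other demands.

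\section{Conclusions. Open Directions.}
\label{sec:concl}

The optimal affine controls and costs in Problem~\ref{prob:main} can be obtained as the image of the base-stock trajectory under one linear operator. The weights of this operator solve a finite game with $T!$ strategies for the controller. They serve to prove existence, and the linear program mentioned in Section~\ref{sec:thm} remains the practical way to compute a policy.

The two lemmas do not refer to time or to the dimension of the state. They apply whenever each constraint and each convex cost involves one scalar quantity that is monotone in the disturbances. Affine policies are not optimal for general multi-dimensional systems \citep{BIP10}, so it would be useful to identify the systems whose optimal trajectories have this monotonicity.

\section{Appendix.}

\subsection{The Base-stock Law.}
\label{app:dp}

Suppose that $J_{k+1}^*$ is finite and convex, as it is for $k=T$. The maximum defining $g_k$ is then attained at an endpoint of $\W_k$, so $g_k$ is finite and convex. The same holds for $J_k^*$, which is the minimum over a compact interval of a continuous, jointly convex function of $(x,u)$. Hence all the functions $\varphi_k(y)=c_ky+g_k(y)$ are convex. Choose $y_k^*\in[-\infty,\infty]$ so that $\varphi_k$ is non-increasing to the left of $y_k^*$ and non-decreasing to the right. With $y=x+u$, the problem in \eqref{eq:bellman} is to minimize $\varphi_k(y)-c_kx$ over $[x+L_k,x+U_k]$. The point $y=\max\{x+L_k,\min\{x+U_k,y_k^*\}\}$ is a minimizer, which is \eqref{eq:basestock}.

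\subsection{Monotonicity for the Extensions.}
\label{app:ext}

These standard arguments are needed only for Section~\ref{sec:ext}.

\emph{Unbounded controls.} If the minima are attained, $J_k^*$ is again finite and convex. Take $y_k^*$ to be a minimizer of $\varphi_k$ if there is one. Otherwise $\varphi_k$ is strictly monotone, $y_k^*=\pm\infty$, and attainment forces the control bound on that side to be finite. In both cases \eqref{eq:basestock} is finite and optimal.

\emph{State constraints.} The maximum over the two endpoints of $\W_k$, and the minimum over the compact interval $[L_k,U_k]$, preserve convexity and lower semicontinuity and never produce the value $-\infty$. So $\varphi_k$ either has a minimizer or is monotone, and \eqref{eq:basestock} follows as before.

\emph{Convex control costs.} The functions $g_k$ are finite and convex, as in Section~\ref{app:dp}. Drop the index $k$, and let $u^*(x)$ be the smallest minimizer of $\kappa(u)+g(x+u)$ on $[L,U]$. Let $x'=x+\delta$ with $\delta>0$, and put $u=u^*(x)$, $u'=u^*(x')$. If $u'>u$, compare $u'$ with $u$ at both states and add the two inequalities. This gives
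\[
g(x'+u')-g(x'+u)<g(x+u')-g(x+u),
\]
contrary to the convexity of $g$. If $x'+u'<x+u$, then $u'+\delta$ and $u-\delta$ lie strictly between $u'$ and $u$. Compare $u$ with $u'+\delta$ at $x$, compare $u'$ with $u-\delta$ at $x'$, and add. This gives
\[
\kappa(u)-\kappa(u-\delta)<\kappa(u'+\delta)-\kappa(u'),
\]
contrary to the convexity of $\kappa$. Hence \eqref{eq:mono} holds.

\end{document}
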